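\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\oX}{\overline{\mathcal{X}}}

\title{\LARGE \bf
Convergence under Approximate Predictive Control Barrier Functions:
A Short Proof without Comparison Functions
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
A safety filter based on a predictive control barrier function (PCBF) becomes cheap to evaluate when the PCBF is replaced by a neural network. The main theorem of Didier, Jacobs, Sieber, Wabersich and Zeilinger states that the resulting maximum decrease filter is feasible, that it steers the state to a neighborhood of the safe set if the uniform approximation error is small, and that it steers the state to the safe set itself if the error is zero. We give a short proof in which a single positive number, a minimum over the compact domain of the PCBF, replaces all class $\mathcal{K}$ functions. The proof allows the neighborhood to be prescribed and bounds the time needed to enter it. With the error bounded only on the domain, it covers every trajectory that stays in the domain. It covers every trajectory that starts there under a one-sided bound at successor states outside the domain, which is weaker than a bound used implicitly in the original proof. A scalar example shows that some condition of this kind is necessary.
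\end{abstract}

\section{INTRODUCTION}
Safety filters correct the inputs of a controller that carries no guarantees of its own, such as a learned policy. The filter of Wabersich and Zeilinger~\cite{wabersich} can also recover from constraint violations. It rests on the predictive control barrier function (PCBF), which measures the smallest total violation achievable over a prediction horizon and which, for a suitable design, is a control barrier function (CBF).

Evaluating the PCBF means solving an optimal control problem. Didier et al.~\cite{didier} therefore learn it offline and require the input to decrease the learned function as much as possible. Their main result, \cite[Theorem~2]{didier}, is that small learning errors preserve convergence to a neighborhood of the safe set. Its proof forms a monotone envelope of the CBF decrease function and bounds that envelope from below by a class $\mathcal{K}$ function, interpolated on a dyadic partition. This leads to a decrease inequality perturbed by four times the error bound, from which convergence is concluded without further details.

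\textit{Contributions:}
We prove the theorem directly. The PCBF $h$ is replaced by $\max\{h,a\}$ for a small level $a>0$. This function exceeds the best achievable next value of $h$ everywhere on the compact domain, including on the safe set, and hence does so by a uniform margin $\mu>0$. An approximation error $\epsilon_h$ uses up at most $2\epsilon_h$ of the margin, and an induction completes the proof. No comparison function or stability theorem is needed. The proof does not need a continuous decrease function either. What it requires of the PCBF is immediate from the CBF property, and we also derive it from the optimal control problem when the terminal safe set lies in the interior of the tightened constraints.

One hypothesis has to be made explicit. In~\cite{didier}, the error bound is assumed on the domain of the PCBF but is applied at all successor states, which may lie outside it. If the learned function is unrestricted there, convergence can fail even for $\epsilon_h=0$, see Section~\ref{sec:example}. We prove convergence under the stated bound alone for trajectories that stay in the domain. We then need only a one-sided consequence of the bound applied in~\cite{didier} to conclude that no trajectory leaves it.

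\textit{Related Work:}
The closest later analysis is~\cite{didier2}, which establishes input-to-state stability (ISS) of the approximate filter by relating continuous CBFs to CBFs with class $\mathcal{K}$ upper, lower and decrease bounds. It also treats disturbances, which are not considered here. For learned value functions in model predictive control, \cite[Lemma~2 and Theorem~3]{chatzikiriakos} compares the applied input with the optimal one at a loss of twice the error bound, as we do, and then invokes an ISS-Lyapunov theorem on a domain that is assumed to be invariant. Minimizing a decrease over a compact set away from the target is the classical step in Lyapunov's theorem~\cite[Theorem~4.1]{khalil}, and it is applied to an exactly evaluated PCBF in~\cite[Theorem~1]{didier3}. That continuous Lyapunov functions confer robustness is also well known, see, e.g.,~\cite{kellett}. The shifted input sequence in Proposition~\ref{prop:descent} is taken from~\cite{wabersich}. Our contribution is to arrange these elementary ideas around one margin, so that a single inequality gives invariance of the domain, entry into the neighborhood and permanence in it.

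\section{PRELIMINARIES}
The system is
\begin{equation}\label{eq:sys}
x(k+1)=f(x(k),u(k)),\qquad u(k)\in\cU,
\end{equation}
with $f:\mathbb{R}^n\times\mathbb{R}^m\to\mathbb{R}^n$ continuous and $\cU$ non-empty and compact. The points $f(x,u)$, $u\in\cU$, are the \emph{successors} of $x$, and $|x|_{\cS}$ is the distance from $x$ to a set $\cS$. For a continuous $\varphi:\mathbb{R}^n\to\mathbb{R}$, the best next value is
\begin{equation*}
T\varphi(x):=\min_{u\in\cU}\varphi(f(x,u)).
\end{equation*}
By uniform continuity on compact sets, the minimum of a jointly continuous function over a fixed compact set is continuous in the remaining variables. In particular, $T\varphi$ is continuous.

\begin{definition}[Control barrier function \cite{wabersich,didier}]\label{def:cbf}
A continuous function $\varphi$ is a CBF with domain $\cD_\varphi$ and safe set $\cS_\varphi=\{x\mid\varphi(x)\le0\}\subset\cD_\varphi$ if both sets are non-empty and compact, $T\varphi\le0$ on $\cS_\varphi$, and there is a continuous $\Delta\varphi:\cD_\varphi\to\mathbb{R}$ with $\varphi-T\varphi\ge\Delta\varphi>0$ on $\cD_\varphi\setminus\cS_\varphi$.
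\end{definition}

The PCBF is built from a continuous constraint function $c_x:\mathbb{R}^n\to\mathbb{R}^{n_x}$, tightenings $0=\Delta_0<\dots<\Delta_{N-1}$, a continuous terminal function $h_f:\mathbb{R}^n\to\mathbb{R}$ and constants $\alpha_f,\gamma_f>0$. Let $\oX_i(\xi):=\{x\mid c_x(x)\le\xi-\Delta_i\mathbf{1}\}$. The PCBF at $x$ is the least value of $\alpha_f\xi_N+\sum_{i<N}\|\xi_i\|$ over trajectories $x_0=x,x_1,\dots,x_N$ of~\eqref{eq:sys} and slacks $\xi_i\ge0$ such that $x_i\in\oX_i(\xi_i)$ for $i<N$ and $h_f(x_N)\le\xi_N$. Writing $[\cdot]_+$ for the componentwise positive part, the smallest slacks have sizes\footnote{We use the Euclidean norm. For any other norm, replace $\|v\|$ by $\min_{\xi\ge v}\|\xi\|$. On vectors $v\ge0$, this function is continuous, monotone, positively homogeneous and zero only at the origin, which is all that is used.}
\begin{equation*}
\ell_i(x):=\|[c_x(x)+\Delta_i\mathbf{1}]_+\|,\qquad g(x):=[h_f(x)]_+.
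\end{equation*}
The PCBF is therefore
\begin{equation}\label{eq:pcbf}
h(x)=\min_{u_0,\dots,u_{N-1}\in\cU}\;\sum_{i=0}^{N-1}\ell_i(x_i)+\alpha_f g(x_N).
\end{equation}
It is non-negative and, as a minimum over the compact set $\cU^N$, continuous on $\mathbb{R}^n$. With $M:=\alpha_f\gamma_f$, define
\begin{equation*}
\cD:=\{x\mid h(x)\le M\},\qquad \cS:=\{x\mid h(x)=0\}.
\end{equation*}
In~\cite{didier}, these objects are called $h_{\mathrm{PB}}$, $\cD_{\mathrm{PB}}$ and $\cS_{\mathrm{PB}}$. The setting of that paper, taken from~\cite[Theorem~III.6]{wabersich}, is that $h$ is a CBF with domain $\cD$ and safe set $\cS$.

\section{CONVERGENCE UNDER AN APPROXIMATE PCBF}
We first isolate the property of $h$ that the proof uses. We then state the conditions on the approximation and prove the theorem.

\subsection{One step descent}
\begin{definition}[Descent property]\label{def:descent}
The PCBF has the descent property if $\cD$ is compact, $\cS$ is non-empty, and
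\begin{equation}\label{eq:descent}
Th<h\ \text{ on }\cD\setminus\cS,\qquad Th=0\ \text{ on }\cS.
\end{equation}
\end{definition}

In the setting of~\cite{didier}, this property can be read off from Definition~\ref{def:cbf} and $h\ge0$, so the next proposition may be skipped. It is included to show that no difficulty is concealed in that setting.

\begin{proposition}\label{prop:descent}
Let $\oX_0(\xi)$ be compact for all $\xi\ge0$. Let $h_f$ be a CBF with domain $\cD_f=\{x\mid h_f(x)\le\gamma_f\}$ whose safe set $\cS_f$ lies in the interior $\cW$ of $\oX_{N-1}(0)$. Then $h$ has the descent property for all sufficiently large $\alpha_f$.
\end{proposition}
\begin{proof}
The set $\cD$ is closed, and it is bounded because $\ell_0\le h$. All $\ell_i$ vanish on $\cW$ and the state can be kept in $\cS_f$, so $\cS\supseteq\cS_f\neq\emptyset$.

By Definition~\ref{def:cbf}, $Tg=0$ on $\cS_f$ and $Tg<g$ on $\cD_f\setminus\cS_f$. Let $\alpha_f$ exceed the continuous function $\ell_{N-1}/(g-Tg)$ on the compact set $\cD_f\setminus\cW$. Then
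\begin{equation*}
\ell_{N-1}+\alpha_fTg\le\alpha_fg\quad\text{on }\cD_f.
\end{equation*}
Moreover, $\ell_{i-1}\le\ell_i$, since $\Delta_{i-1}<\Delta_i$. Each of these inequalities is strict wherever its right side is positive.

Let $x\in\cD$ and let $x_0,\dots,x_N$ be optimal in~\eqref{eq:pcbf}. Then $\alpha_fg(x_N)\le M$, so $x_N\in\cD_f$. Dropping the first input and appending one that attains $Tg(x_N)$ gives
\begin{align*}
Th(x)\le h(x_1)&\le\sum_{i=1}^{N}\ell_{i-1}(x_i)+\alpha_fTg(x_N)\\
&\le\sum_{i=0}^{N-1}\ell_i(x_i)+\alpha_fg(x_N)=h(x).
\end{align*}
If $h(x)>0$, some term in the last line is positive, so the last inequality is strict. This proves~\eqref{eq:descent}.
\end{proof}

\subsection{The learned function}
Let $\hat h:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$ be lower semicontinuous, e.g., a neural network with continuous activations. Semicontinuity only ensures that the optima in~\eqref{eq:filter} and~\eqref{eq:maxdec} below are attained. It can be dropped if attainment is presupposed, as it is in~\cite{didier}.

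\begin{assumption}[{\cite[Assumption~1]{didier}}]\label{ass:error}
For all $x\in\cD$, $|\hat h(x)-h(x)|\le\epsilon_h$.
\end{assumption}

The second assumption is used only to keep the state in $\cD$.

\begin{assumption}\label{ass:outside}
If $z\notin\cD$ is a successor of a point of $\cD$, then $\hat h(z)\ge M-\epsilon_h$.
\end{assumption}

The proof of \cite[Theorem~2]{didier} applies the error bound at $f(x,u)$ for all $x\in\cD$ and $u\in\cU$. That bound implies Assumption~\ref{ass:outside}, because it gives $\hat h(z)\ge h(z)-\epsilon_h>M-\epsilon_h$. One could instead regard $\hat h$ as a function on $\cD$ only and exclude inputs that leave $\cD$. This amounts to setting $\hat h=+\infty$ outside $\cD$, and Assumption~\ref{ass:outside} holds again.

\subsection{Convergence of the safety filter}
Given a proposed input $u_p$, the filter of~\cite{didier} applies
\begin{subequations}\label{eq:filter}
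\begin{align}
\hat\pi(x,u_p)\in{}&\arg\min_{u\in\cU}\;\|u_p-u\|\\
&\text{s.t. }\hat h(f(x,u))-\hat h(x)\le-\Delta\hat h(x),\label{eq:constraint}
\end{align}
\end{subequations}
with the maximum decrease
\begin{equation}\label{eq:maxdec}
\Delta\hat h(x):=\max_{u\in\cU}\big(\hat h(x)-\hat h(f(x,u))\big).
\end{equation}
A \emph{closed-loop trajectory} is a solution of~\eqref{eq:sys} with $x(0)\in\cD$ and $u(k)=\hat\pi(x(k),u_p(k))$, for arbitrary proposed inputs and any choice among minimizers.

\begin{theorem}\label{thm:main}
Let $h$ be a CBF with domain $\cD$ and safe set $\cS$, or merely have the descent property, and let Assumption~\ref{ass:error} hold. Then~\eqref{eq:filter} is feasible for all $x\in\cD$. For every $R>0$ there is a $\mu>0$, independent of $\hat h$, such that the following hold whenever $2\epsilon_h<\mu$.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{ass:outside}, every closed-loop trajectory stays in $\cD$.
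\item[(ii)] Every closed-loop trajectory that stays in $\cD$ satisfies $|x(k)|_{\cS}\le R$ for all $k\ge M/(\mu-2\epsilon_h)$. If $\epsilon_h=0$, it converges to $\cS$.
\end{enumerate}
\end{theorem}
\begin{proof}
By~\eqref{eq:maxdec}, the inputs satisfying~\eqref{eq:constraint} are exactly the minimizers of $\hat h(f(x,\cdot))$ over $\cU$. They form a non-empty compact set, so~\eqref{eq:filter} has a solution.

The continuous function $h$ is positive on the compact set $\{x\in\cD\mid|x|_{\cS}\ge R\}$. Hence there is an $a\in(0,M]$ such that $h(x)\le a$ implies $|x|_{\cS}\le R$. Define
\begin{equation*}
\mu:=\min_{x\in\cD}\big(\max\{h(x),a\}-Th(x)\big).
\end{equation*}
The function being minimized is continuous and, by~\eqref{eq:descent}, positive on all of $\cD$. Thus $\mu>0$. Suppose that $\eta:=\mu-2\epsilon_h>0$.

For $x\in\cD$, let $x^+$ be the successor chosen by the filter, and let $y$ be a successor with $h(y)=Th(x)$. By~\eqref{eq:descent}, $y\in\cD$. As $x^+$ minimizes $\hat h$ among the successors,
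\begin{equation}\label{eq:key}
\begin{aligned}
\hat h(x^+)\le\hat h(y)&\le Th(x)+\epsilon_h\\
&\le\max\{h(x),a\}-\eta-\epsilon_h.
\end{aligned}
\end{equation}
The right side is less than $M-\epsilon_h$, so Assumption~\ref{ass:outside} forces $x^+\in\cD$. This proves~(i).

Whenever $x^+\in\cD$, Assumption~\ref{ass:error} and~\eqref{eq:key} give $h(x^+)\le\max\{h(x),a\}-\eta$. Along a trajectory in $\cD$, induction from $h(x(0))\le M$ yields
\begin{equation*}
h(x(k))\le\max\{M-k\eta,\,a\}.
\end{equation*}
For $k\ge M/\eta$ we obtain $h(x(k))\le a$, and so $|x(k)|_{\cS}\le R$. If $\epsilon_h=0$, this applies to every $R>0$, and therefore $|x(k)|_{\cS}\to0$.
\end{proof}

Theorem~\ref{thm:main} gives the three conclusions of \cite[Theorem~2]{didier}: feasibility on $\cD$, convergence to $\{x\mid|x|_{\cS}\le R\}$ for small errors, and convergence to $\cS$ for zero error. In addition, $R$ can be made as small as desired by reducing $\epsilon_h$, and the entry time is bounded uniformly over initial states and proposed inputs.

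\begin{remark}
Two relaxations of~\eqref{eq:constraint} affect only~\eqref{eq:key}. The tolerance $\delta_{\mathrm{tol}}>0$ of~\cite{didier} gives $\hat h(x^+)\le\hat h(y)+\delta_{\mathrm{tol}}$. Part~(i) and the bound in~(ii) then hold with $2\epsilon_h+\delta_{\mathrm{tol}}$ in place of $2\epsilon_h$. The constraint in~\cite[(9)]{didier2} multiplies $\Delta\hat h(x)$ by $\theta=c_\Delta\in(0,1]$ if $\Delta\hat h(x)\ge0$, and by $\theta=1$ otherwise. It gives
\begin{align*}
\hat h(x^+)&\le(1-\theta)\hat h(x)+\theta\hat h(y)\\
&\le\max\{h(x),a\}-c_\Delta\mu+\epsilon_h,
\end{align*}
so the theorem holds with $c_\Delta\mu$ in place of $\mu$.
\end{remark}

\section{SCALAR EXAMPLE}\label{sec:example}
The following example shows that Assumption~\ref{ass:error} alone does not imply convergence from every initial state in $\cD$, even with zero error and for any terminal weight.

\paragraph*{System}
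Let $f(x,u)=ux$, $\cU=[1/2,2]$, $c_x(x)=|x|-2$, $N=1$, $h_f(x)=|x|-1$, $\gamma_f=1$ and $\alpha_f>0$. Then $h_f$ is a CBF on $[-2,2]$ with decrease function $|x|/2$ and safe set $[-1,1]$. From~\eqref{eq:pcbf},
\begin{equation*}
h(x)=\kappa\,[\,|x|-2\,]_+,\qquad\kappa:=1+\alpha_f/2.
\end{equation*}
Hence $\cS=[-2,2]$ and $\cD=[-b,b]$, where $b=2+\alpha_f/\kappa<4$. The input $u=1/2$ maps $\cD$ into $\cS$, so $h$ is a CBF with $\Delta h=h$.

\paragraph*{Approximation}
Take $\hat h=\min\{h,\,2M-h\}$. This function is continuous and piecewise affine, so a ReLU network represents it exactly. It equals $h$ on $\cD$, and Assumption~\ref{ass:error} holds with $\epsilon_h=0$.

\paragraph*{Closed loop}
The function $\hat h$ is non-negative on $[0,b]$ and strictly decreasing on $[b,\infty)$. Since $M=\kappa(b-2)$, we have $\hat h(2b)=-2\kappa<0$. For $x\ge b$, the only minimizer of $\hat h$ on $[x/2,2x]$ is therefore $2x$. From $x(0)=b\in\cD$, the filter produces the divergent trajectory $x(k)=2^kb$.

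\section{CONCLUSION}
The convergence theorem for the approximate PCBF safety filter follows from one uniform margin and one comparison of two successors. If the error bound is less than half the margin, every trajectory that stays in the domain enters the prescribed neighborhood of the safe set within an explicit number of steps and remains there. The same comparison keeps all trajectories in the domain, provided that the learned function is not too small at successors outside it. The example shows that this proviso cannot be omitted.

\begin{thebibliography}{9}

\bibitem{wabersich}
K.~P. Wabersich and M.~N. Zeilinger, ``Predictive control barrier functions: Enhanced safety mechanisms for learning-based control,'' \emph{IEEE Trans. Autom. Control}, vol.~68, no.~5, pp.~2638--2651, 2023.

\bibitem{didier}
A.~Didier, R.~C. Jacobs, J.~Sieber, K.~P. Wabersich, and M.~N. Zeilinger, ``Approximate predictive control barrier functions using neural networks: A computationally cheap and permissive safety filter,'' in \emph{Proc. European Control Conference}, 2023, arXiv:2211.15104.

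\bibitem{didier2}
A.~Didier and M.~N. Zeilinger, ``Approximate predictive control barrier function for discrete-time systems,'' arXiv:2411.11610, 2024.

\bibitem{chatzikiriakos}
N.~Chatzikiriakos, K.~P. Wabersich, F.~Berkel, P.~Pauli, and A.~Iannelli, ``Learning soft constrained MPC value functions: Efficient MPC design and implementation providing stability and safety guarantees,'' arXiv:2401.07780, 2024.

\bibitem{khalil}
H.~K. Khalil, \emph{Nonlinear Systems}, 3rd~ed. Prentice Hall, 2002.

\bibitem{didier3}
A.~Didier and M.~N. Zeilinger, ``A multiobjective approach to robust predictive control barrier functions for discrete-time systems,'' arXiv:2503.19485, 2025.

\bibitem{kellett}
C.~M. Kellett and A.~R. Teel, ``Smooth Lyapunov functions and robustness of stability for difference inclusions,'' \emph{Systems \& Control Letters}, vol.~52, no.~5, pp.~395--405, 2004.

\end{thebibliography}

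\end{document}
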